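\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{The Exact Size of Non-Identification in Bayesian Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst sees, for each event in a family, the anonymous distribution of posteriors in a population of Bayesian agents. Chambers, Masatlioglu and Mu\~niz-Langle showed that the distribution of priors is generically identified exactly when the graph induced by the events is nonseparable. We sharpen this dichotomy into two formulas. For every family of events, we find the smallest population for which identification can fail. For every population size, we find the exact codimension of the set on which it fails. Both are determined by the number of states, the size of the smallest set of states never elicited together, and a connectivity number. When the graph is not complete, the codimension is its vertex connectivity minus one. When it is complete, the codimension grows exponentially in the size of that smallest set.

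(JEL: D01, D91)
\end{abstract}

\section{Introduction}

Surveys of expectations are a standard way to measure disagreement \citep{manski}. A respondent is rarely asked for a complete probability distribution. She is asked instead to compare a few contingencies at a time, and her answers may be released in a form that cannot be linked across questions. The analyst then knows how the answers to each question are distributed, and must work out from this how complete beliefs are distributed.

\citet{cmm}, henceforth CMM, formalize this problem. They join two states by an edge when some elicited event contains both. Their main theorem concerns populations of $n\ge2$ agents: identification is generic if this graph is nonseparable, and failure is generic if it is separable. They also show that some population escapes identification whenever the whole state space is not elicited.

This leaves a survey designer unable to rank nonseparable designs. With ten states, a cycle of ten binary questions is generically identifying, and so is the list of all $120$ triples. What do the extra questions buy? Two measures suggest themselves. The first is the number of agents that a population must have before identification can fail at all. The second is the number of independent coincidences among the agents' beliefs that a failure requires, that is, the codimension of the non-identified set. In these terms, the theorem of CMM says when the codimension is zero.

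Our main result computes both measures for every design. Suppose there are $k$ states, and let $\tau$ be the size of the smallest set of states contained in no elicited event. Let $\kappa$ be the least number of states that must be discarded so that the rest can be divided into $\tau$ groups, with no event meeting every group. Then failure is possible exactly when there are at least $2^{\tau-1}$ agents, or one fewer if $\kappa=0$. From that size on, the codimension is
\[
(2^{\tau-1}-2)(k-1)+\kappa-1,
\]
except that it is smaller by one when $\tau=3$ and $\kappa=0$. The exception comes from the Pappus hexagons of CMM. In the ten-state example, the cycle can be defeated by two agents and one coincidence. Defeating the triples takes seven agents and $53$ coincidences.

The codimension does not depend on the number of agents. A large population can recombine its answers in many more ways than a small one, and the main work is to show that none of these ways is cheaper than a few explicit constructions. We then allow arbitrary population weights, and extend the dichotomy of CMM to all Borel distributions of priors.

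\section{The model}

The set of states $X$ has $k\ge3$ elements, $\Delta_{++}(X)$ is the set of full-support beliefs, and $\Sigma$ is a family of nonempty events. Call $F\subseteq X$ \emph{covered} if it is contained in a member of $\Sigma$, and write $x\sim y$ if $\{x,y\}$ is covered. As in CMM, the graph $(X,\sim)$ is assumed connected. We also assume $X\notin\Sigma$, since otherwise priors are observed directly.

Two Borel distributions on $\Delta_{++}(X)$ are \emph{equivalent} if they induce the same law of $p(\cdot|E)$ for every $E\in\Sigma$. A \emph{competitor} of $\pi$ is an equivalent distribution other than $\pi$, and $\pi$ is \emph{identified} if it has none. A belief is determined by its odds along a spanning tree of $(X,\sim)$. Competitors of finitely supported distributions are therefore finitely supported, so this definition agrees with that of CMM.

We work with logarithms. For nonempty $Y\subseteq X$, let $V_Y=\R^Y/\R\one$ and $V=V_X$. The map $p\mapsto\log p$ identifies $\Delta_{++}(Y)$ with $V_Y$, and Bayesian updating becomes restriction. The differences $v_x-v_y$ are the \emph{log-odds} of $v$. Two beliefs \emph{agree on $F$} if they have the same restriction to $V_F$. A \emph{profile} $u=(u^1,\dots,u^n)\in V^n$ defines the $n$-agent distribution $\pi_u=\frac1n\sum_i\delta_{u^i}$, and these distributions make up $\Delta^n(\Delta_{++}(X))$. Our object of study is
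\[
N_n=\{u\in V^n:\pi_u\text{ is not identified}\}.
\]

A property holds for \emph{typical} points of a linear space if it holds outside finitely many proper subspaces. A subset of $V^n$ has \emph{codimension $c$} if it lies in a finite union of subspaces of codimension at least $c$, and contains the typical points of some subspace of codimension exactly $c$. A subspace is \emph{rational} if it is defined by linear equations in the log-odds with rational coefficients.

Let $\tau\ge2$ be the least size of a set that is not covered. A \emph{split} is a family of $\tau$ disjoint nonempty sets of states such that no event meets all of them. Let $\kappa$ be the least number of states left out by a split. The singletons of a smallest uncovered set form a split, so $0\le\kappa\le k-\tau$. If the graph is not complete, then $\tau=2$ and $\kappa\ge1$ is its vertex connectivity. The graph is \emph{separable} exactly when $(\tau,\kappa)=(2,1)$. Define
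\begin{equation}\label{eq:def}
\begin{gathered}
M=2^{\tau-1},\qquad n^*=M-\one[\kappa=0],\\
c=(M-2)(k-1)+\kappa-1-\one[\tau=3,\ \kappa=0].
\end{gathered}
\end{equation}

\begin{example}
Some natural designs have the following values.
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
$\Sigma$ & $\tau$ & $\kappa$ & $n^*$ & $c$\\
\midrule
any separable design & 2&1&2&0\\
a cycle of pairs, $k\ge4$ &2&2&2&1\\
all pairs but one &2&$k-2$&2&$k-3$\\
all pairs &3&0&3&$2k-4$\\
all triples containing a fixed state, $k\ge4$ &3&1&4&$2k-2$\\
all sets of size $m$, $3\le m<k$ &$m+1$&0&$2^m-1$&$(2^m-2)(k-1)-1$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

In Sections 3 and 4, a \emph{measure} is a finitely supported signed measure. For a measure $\mu$ on $V_Y$ and $F\subseteq Y$, we write $\mu_F$ for its image in $V_F$. Thus $\pi'$ is equivalent to $\pi_u$ exactly when $(\pi_u-\pi')_F=0$ for all covered $F$. We abbreviate $Y\cup\{y\}$ and $Y\setminus\{y\}$ to $Y+y$ and $Y-y$.

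\section{Non-identification}

We begin with the failures that will turn out to be the cheapest.

\begin{example}
Let $X=\{1,2,3,4\}$ and $\Sigma=\{\{1,2\},\{2,3\},\{3,4\},\{4,1\}\}$. Two agents with priors proportional to $(1,2,1,3)$ and $(1,4,1,5)$ produce the same data as two with priors proportional to $(1,2,1,5)$ and $(1,4,1,3)$. The exchange uses one coincidence: the agents agree on the odds of state $1$ against state $3$.
\end{example}

Two special measures are needed when $\kappa=0$. Let $A_1,\dots,A_t$ partition $Y$, let $b\in V_Y$, and put $A_I=\bigcup_{i\in I}A_i$. For $t\ge4$ and $a\neq0$, a \emph{folded cube} is the measure
\[
\sum_{I\subseteq\{1,\dots,t\}}(-1)^{|I|}\,\delta_{b+a\one_{A_I}}.
\]
Its points are distinct, except that $I=\varnothing$ and $I=\{1,\dots,t\}$ both give $b$. It has $2^{t-1}-1$ positive atoms. It has as many negative atoms when $t$ is odd, and $2^{t-1}$ when $t$ is even.

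For $t=3$ and distinct numbers $\zeta_1,\zeta_2,\zeta_3$ with sum zero, a \emph{hexagon} is the measure
\[
\sum_{\sigma\in S_3}\operatorname{sgn}(\sigma)\,\delta_{b+h_\sigma}.
\]
Here $h_\sigma$ is constant on each $A_i$, and $h_\sigma(A_i)-h_\sigma(A_{i+1})=\zeta_{\sigma(i)}$, with indices mod $3$.

Both measures have zero image on any set that misses some $A_i$, and nonzero image on any set with exactly one state from each $A_i$. Instances with singleton cells appear in Theorem 1 and Example 4 of CMM.

\begin{theorem}\label{thm:non}
If $n\ge n^*$, then $N_n$ contains the typical points of a rational subspace of codimension $c$. The competitors can be taken to be $n$-agent distributions, unless $n=M-1$ and $\tau$ is even.
\end{theorem}

\begin{proof}
Adding the same arbitrary agents to two equivalent populations of equal size changes neither their difference nor the codimension. So we need only treat the smallest sizes. Fix a split $A_1,\dots,A_\tau$ that uses $k-\kappa$ states.

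Suppose $(\tau,\kappa)=(3,0)$. Give the positive atoms of a hexagon to three agents. The negative atoms form a competitor. The profile depends linearly and injectively on $(b,\zeta)$, because $b$ is its average. The codimension is $3(k-1)-(k+1)=c$.

In all other cases $c=(M-1)(k-1)-(k-\kappa)$. Take $b\in V$ and vectors $a_i\in\R^X$ supported on $A_i$, and put $a_I=\sum_{i\in I}a_i$. Consider the $M$ beliefs $b+a_I$ with $|I|$ even and the $M$ beliefs with $|I|$ odd. Each event misses some $A_i$, and adding or removing $i$ matches the two populations on that event. For each even $I$, the equation $b+a_I=b+a_1$ defines a proper subspace of the parameters, so the populations typically differ. The even profile determines $b$, and determines each $a_i+a_j$ up to a constant. It determines the constant too, since $A_i\cup A_j\neq X$ (recall that $\kappa\ge1$ if $\tau=2$). The codimension is thus $M(k-1)-(k-1)-(k-\kappa)=c$.

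There remains $n=M-1$ with $\kappa=0$ and $\tau\ge4$. Give the positive atoms of a folded cube $\mu$ to the $n$ agents. Then $\pi_u-\mu/(2n)$ is a competitor. For odd $\tau$, so is the $n$-agent distribution $\pi_u-\mu/n$. The profile determines the $k$ parameters $(b,a)$, so the codimension is $(M-1)(k-1)-k=c$.
\end{proof}

\section{Identification on $\Delta^n(\Delta_{++}(X))$}

Our main result says that these constructions cannot be improved, either in size or in codimension.

\begin{theorem}\label{thm:main}
Let $n^*$ and $c$ be given by \eqref{eq:def}.
\begin{enumerate}
\item If $n<n^*$, every $n$-agent distribution is identified by $\Sigma$.
\item If $n\ge n^*$, the set $N_n$ of non-identified profiles has codimension exactly $c$.
\end{enumerate}
\end{theorem}

We comment on the statement before proving it.
\begin{itemize}
\item We have $c=0$ exactly when the graph is separable. In that case typical profiles are not identified, and in every other case typical profiles are identified. The map $u\mapsto\pi_u$ preserves open dense sets (CMM, Proposition 2), so we recover Theorem 2 of CMM.
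\item Suppose the analyst knows $n$ and admits only $n$-agent competitors. By Theorem~\ref{thm:non}, the conclusions are unchanged unless $\kappa=0$, $\tau$ is even and $n=M-1$. In that case Lemma~\ref{lem:small} below shows that every competitor has at least $M$ atoms, so knowledge of $n$ identifies every profile.
\item The theorem puts a price on robustness. For $2\le j<k$, the fewest edges in a $j$-connected graph on $k$ vertices is $\lceil jk/2\rceil$ \citep{harary}. So for $1\le c_0\le k-3$, the smallest binary design with codimension at least $c_0$ has $\lceil(c_0+1)k/2\rceil$ questions.
\end{itemize}

The proof uses four lemmas. The first two describe the smallest measures that the data cannot detect. The other two count the linear relations that a non-identified profile must satisfy.

Let $s(\mu)$ be the number of positive atoms of $\mu$. We use two elementary facts, which also hold for marginals of measures on $\R^J$.
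\begin{itemize}
\item[(F1)] Each positive atom of $\mu_F$ is the restriction of a positive atom of $\mu$, so $s(\mu_F)\le s(\mu)$. If equality holds, the positive atoms correspond bijectively, and hence every atom of $\mu$ restricts to an atom of $\mu_F$.
\item[(F2)] If $\mu_F=0$, every atom agrees on $F$ with an atom of the opposite sign.
\end{itemize}

For a measure $\nu$ on $\R^J$, let $\nu[D]$ be its marginal on the coordinates $D$. Say that $\nu$ has \emph{order $d$} if $\nu[D]=0$ whenever $|D|<d$. Order $1$ means total mass zero. A \emph{slice} of $\nu$ is its restriction to a level set of one coordinate. If $\nu$ has order $d$, its slices have order $d-1$.

To \emph{anchor} a measure $\mu$ on $V_Y$ at $y$ is to write it in the coordinates $(v_x-v_y)_{x\in Y-y}$. The anchored measure has order $d$ exactly when $\mu_F=0$ for all $F\ni y$ with $|F|\le d$.

Part (i) of the next lemma is the support bound of \citet[Theorem 5]{kahle}. Part (ii) is a real-weighted analogue of the known structure of minimal trades \citep{hwang}.

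\begin{lemma}\label{lem:box}
Let $\nu\ne0$ be a measure on $\R^J$ of order $d\ge1$.
\begin{enumerate}
\item[(i)] $s(\nu)\ge2^{d-1}$.
\item[(ii)] Suppose $d\ge2$ and $s(\nu)=2^{d-1}$. Then each coordinate $x$ takes exactly the values $m_x\pm a_x$ on the atoms, for some $m_x$ and $a_x\ge0$. The set $A=\{x:a_x>0\}$ has a partition into at least $d$ cells with the following property. For $|D|=d$, we have $\nu[D]\neq0$ if and only if $D$ is a \emph{transversal}, meaning that its elements lie in $d$ different cells. In that case $\nu[D]$ is a multiple of
\begin{equation}\label{eq:box}
\sum_{\epsilon\in\{\pm1\}^D}\Big(\prod_{x\in D}\epsilon_x\Big)\,\delta_{(m_x+\epsilon_xa_x)_{x\in D}}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $d=1$ is clear. For $d\ge2$, some coordinate is not constant on the atoms. It gives at least two nonzero slices, and induction applies to each.

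(ii) Each nonzero slice has at least $2^{d-2}$ positive atoms, so each coordinate takes at most two values. Let $|D|=d$. The proper marginals of $\nu[D]$ vanish. Hence $\nu[D]$ is zero unless $D\subseteq A$, and then it is a multiple of \eqref{eq:box}.

For $x\in A$, write coordinate $x$ of an atom as $m_x+\epsilon_xa_x$. Put $x$ and $z$ in the same cell if $\epsilon_x\epsilon_z$ is constant on the atoms. If $D$ has two elements in one cell, then $\nu[D]$ misses a vertex of the box, so it is zero. By (i), $\nu$ does not have order $d+1$. Fix $D$ with $|D|=d$ and $\nu[D]\ne0$. This is a transversal, so there are at least $d$ cells. It remains to show that every transversal has a nonzero marginal.

Let $d=2$, and let $x,z$ lie in different cells. Each nonzero slice contains one of the two positive atoms. These atoms therefore differ in both $\epsilon_x$ and $\epsilon_z$, and share the value of $\epsilon_x\epsilon_z$. Some atom has the other value, so $\nu[\{x,z\}]\neq0$ by (F2).

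Let $d\ge3$. It suffices to show that each $z\in A\setminus D$ shares a cell with an element of $D$, for then every transversal marginal is a relabeling of $\nu[D]$. View $\nu[D]$ as the function $\gamma\chi$ on $\{\pm1\}^D$, where $\gamma>0$ and $\chi=\pm\prod_{x\in D}\epsilon_x$. Let $\nu^\pm$ be the $D$-marginals of the slices $\epsilon_z=\pm1$. They are orthogonal to all monomials of degree at most $d-2$. Therefore
\[
\nu^\pm=\chi\,(\gamma\pm\ell)/2
\]
for an affine function $\ell$. By (F1), exactly one positive atom of $\nu$ lies over each vertex with $\chi=1$, and none lies over the others. So $|\ell|\ge\gamma$ where $\chi=1$, and $|\ell|\le\gamma$ where $\chi=-1$. Thus $\chi(\ell^2-\gamma^2)\ge0$. This function sums to zero over the cube because $d>2$. Hence $\ell^2\equiv\gamma^2$.

Expanding the square shows that $\ell=\pm\gamma$, or $\ell=\pm\gamma\epsilon_x$ for some $x\in D$. We have $\epsilon_z=\ell/\gamma$ on the positive atoms. Since marginals on pairs vanish, (F2) extends this to all atoms. As $\epsilon_z$ is not constant, $\ell=\pm\gamma\epsilon_x$, and $z$ shares a cell with $x$.
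\end{proof}

Beliefs are defined only up to normalization. The next lemma shows that this can save exactly one atom, and in only one way.

\begin{lemma}\label{lem:small}
Let $t\ge3$, and let $\mu\neq0$ be a measure on $V_Y$ with $\mu_F=0$ whenever $|F|<t$. Suppose $s(\mu)<2^{t-1}$. Then $s(\mu)=2^{t-1}-1$. Moreover, for some partition of $Y$ into $t$ sets, $\mu$ is a multiple of a hexagon (if $t=3$) or of a folded cube (if $t\ge4$).
\end{lemma}

\begin{proof}
\emph{Step 1: Every $y\in Y$ lies in a set $S$ with $|S|=t$ and $\mu_S\ne0$.} Otherwise $\mu$ anchored at $y$ has order $t$, contrary to Lemma~\ref{lem:box}(i).

\step{Step 2: Triples of states, when $|Y|=t$.} Anchored at $y$, the measure has order $t-1$. Each value of $v_x-v_y$ thus accounts for at least $2^{t-3}$ positive atoms, so there are at most three values.

Fix distinct $x,y,z$. Let $H$ be the set of triples $(v_x-v_y,\,v_y-v_z,\,v_z-v_x)$ as $v$ ranges over the atoms. Each triple has sum zero. By (F2) applied to $Y-z$, each point of $H$ shares its first coordinate with another point of $H$. The same holds for the other coordinates. Hence no point maximizes two coordinates, since no other point could share its remaining one.

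Take two points that maximize the first coordinate. Their second coordinates are distinct and not maximal, and so are their third coordinates. By symmetry, each coordinate takes exactly three values, which we call low, middle and high. The points with high first coordinate are exactly (high, middle, low) and (high, low, middle). The argument applies to every coordinate, and to minima. So $H$ consists of the six arrangements of (low, middle, high), and possibly (middle, middle, middle). Since all six have sum zero, the \emph{lower gap} (middle minus low) is the same for the three coordinates. So is the \emph{upper gap} (high minus middle).

\step{Step 3: The lemma holds when $|Y|=t$.} Let $t=3$. The three sets of values are translates of one another. Their means sum to zero, as one sees by adding the three cyclic arrangements. After a translation, the six points are therefore the permutations of three distinct numbers with sum zero. Two points sharing a high or a low coordinate are the only atoms with that value, so their masses are opposite. The corresponding transpositions generate $S_3$, so mass is proportional to sign. The total mass is zero, so there is no seventh atom.

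Let $t\ge4$. Write $g_{xy}$ for the lower gap of $v_x-v_y$, so that its upper gap is $g_{yx}$. For distinct $x,y,z,w$, Step 2 gives
\[
g_{xy}=g_{yz}=g_{zw}=g_{wy}=g_{yx}.
\]
Hence all gaps equal one number $a>0$. The middle values then sum to zero around each triple, so they are the log-odds of some $b$. It follows that every atom has the form $b+a\one_I$.

If $\varnothing\ne I\subsetneq Y-x$, the only other such point that agrees with $b+a\one_I$ on $Y-x$ is $b+a\one_{I+x}$. These two points have opposite masses. The moves between $I$ and $I+x$ connect all nonempty proper subsets of $Y$, so mass is proportional to $(-1)^{|I|}$ on these subsets. Total mass zero determines the mass at $b$. Thus $\mu$ is a multiple of a folded cube. For even $t$ the multiple is positive, because $s(\mu)<2^{t-1}$.

\step{Step 4: General $Y$.} Fix $S$ as in Step 1. By Step 3 and (F1), $s(\mu)=s(\mu_S)=2^{t-1}-1$. We claim that for each $y\notin S$ there is $x\in S$ such that $v_x-v_y$ is constant on the positive atoms. By (F2) it is then constant on all atoms, and placing $y$ in the cell of $x$ proves the lemma.

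By (F1), we may assume $Y=S+y$ in proving the claim. Step 1 gives $x\in S$ with $\mu_{T+y}\neq0$, where $T=S-x$. Step 3 describes both $\mu_{T+x}$ and $\mu_{T+y}$. In that description the positive atoms have distinct restrictions to $T$. These restrictions form a translate of $\{a\one_I:I\subseteq T\}$, or of $\{\zeta_1,\zeta_2,\zeta_3\}$. They determine the measure up to a scalar and a translation of the coordinate outside $T$. By (F1) they are the same for $\mu_{T+x}$ and $\mu_{T+y}$. So, after translating coordinate $y$, the measure $\mu_{T+y}$ is $\lambda\mu_{T+x}$ with $x$ renamed $y$, for some $\lambda\ne0$.

If $\lambda>0$, then $v_x=v_y$ on every positive atom, as claimed. Suppose $\lambda<0$. Then $t$ is odd. Over each of the points of $V_T$ just described, $\mu_{T+x}$ has one positive and one negative atom. The first minus the second is $h\one_{\{x\}}$, where $h\ne0$ depends on the point. The largest $|h|$ occurs at just one point. For a folded cube, $|h|$ is $2a$ over the center and $a$ elsewhere. For a hexagon, it is largest over the middle value. Let $h^*$ be the value of $h$ at this point.

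The measure $\mu_{T+y}$ has the same atoms with signs reversed. So each positive atom of $\mu$ has $v_x-v_y=h$. By (F1), any other atom of $\mu$ over the same point has $v_x-v_y\in\{0,-h\}$. Some negative atom therefore has $v_x-v_y\in\{0,-h^*\}$, and no positive atom does. This contradicts (F2).
\end{proof}

We now count coincidences. Fix a profile $u$. Let $K(Y)\subseteq\R$ be the $\Q$-span of the agents' log-odds $u^i_x-u^i_y$ with $x,y\in Y$, and put
\[
\rho(Y)=n(|Y|-1)-\dim_\Q K(Y).
\]
This is the dimension of the space of \emph{relations} on $Y$. A relation is a tuple $(w_1,\dots,w_n)$ of sum-zero vectors in $\Q^Y$ with $\sum_iw_i\cdot u^i=0$.

\begin{lemma}\label{lem:two}
If $\tau=2$ and $u\in N_n$, then $\rho(X)\ge\kappa-1=c$.
\end{lemma}

\begin{proof}
Let $\pi'$ be a competitor and $q$ a negative atom of $\pi_u-\pi'$. By (F2), we can label each edge of the graph with an agent $i$ such that $u^i\ne q$ and $u^i$ agrees with $q$ on that edge. For each $i$, take the connected components formed by the edges labeled $i$. Call their vertex sets \emph{blocks}, listed with multiplicity. No block equals $X$, because $u^i\neq q$.

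Let $W_i$ be the $\Q$-span of the vectors $\one_{\{x\}}-\one_{\{y\}}$ over the edges labeled $i$. For $w\in W_i$ we have $w\cdot u^i=w\cdot q$. So the kernel of the summation map $\bigoplus_iW_i\to\Q^X$ consists of relations. Its dimension is
\[
\lambda=\sum_{\text{blocks }B}(|B|-1)-(k-1).
\]
We show that $\lambda\ge\kappa-1$.

\medskip\noindent\textbf{Case 1: Some states $x,y$ share no block.}
They are not adjacent. By Menger's theorem \citep{bondy}, a graph of connectivity $\kappa$ has $\kappa$ internally disjoint paths between them. Sorting the oriented edges of a path by label gives an element of $\bigoplus_iW_i$ with sum $\one_{\{x\}}-\one_{\{y\}}$. On each path the label changes at some interior state. The element of that path has a nonzero entry there, and the elements of the other paths do not. The $\kappa$ elements are thus linearly independent, and their differences give $\lambda\ge\kappa-1$.

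\medskip\noindent\textbf{Case 2: Every two states share a block.}
Take a block $B_0$ that is maximal under inclusion, and a state $z\notin B_0$. Consider the blocks that meet both $B_0$ and its complement. Delete one state from each: $z$ if it is present, and otherwise a state of $B_0$. Each state of $B_0$ survives in a block it shares with $z$. Each state outside $B_0+z$ survives in at least two of these blocks, since its blocks cover $B_0$ and none of them contains $B_0$. Counting $B_0$ as well,
\[
\sum_B(|B|-1)\ge(|B_0|-1)+|B_0|+2(k-|B_0|-1)=2k-3.
\]
Hence $\lambda\ge k-2\ge\kappa-1$.
\end{proof}

For a complete graph, one atom of the competitor does not reveal enough relations. We instead add states one at a time. From the third state on, each brings at least $M-2$ new relations, and one that brings no more forces a split.

\begin{lemma}\label{lem:three}
If $\tau\ge3$ and $u\in N_n$, then $\rho(X)\ge c$.
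\end{lemma}

\begin{proof}
Write $c=(M-1)(k-1)-\beta$. Then $\beta=k-\kappa\ge3$, except that $\beta=k+1$ if $(\tau,\kappa)=(3,0)$. We will use the following consequence of the definition of $\rho$. If the log-odds on $Y$ of some $n'$ agents span a $\Q$-space of dimension at most $e$, then
\begin{equation}\label{eq:sub}
\rho(Y)\ge n'(|Y|-1)-e.
\end{equation}
If equality holds, no other agent has a log-odds between distinct states of $Y$ in that space.

Let $\mu=\pi_u-\pi'$ for a competitor $\pi'$. Every positive atom of $\mu$ is an agent's belief. All pairs are covered, so by (F2) the log-odds on $Y$ of every atom lie in $K(Y)$.

Choose $S$ minimal under inclusion with $\mu_S\ne0$, so that $|S|\ge\tau$. List the states as $x_1,\dots,x_k$ with those of $S$ first. Put $Y_j=\{x_1,\dots,x_j\}$ and $\eta_j=\rho(Y_j)-\rho(Y_{j-1})$. Then $\rho(X)=\sum_{j=2}^k\eta_j$.

\step{Step 1: The cost of one state.} Fix $j\ge2$, and put $y=x_j$, $Y=Y_j\cup S$ and $K=K(Y_{j-1})$. If $v$ is an agent's belief or an atom of $\mu_Y$, define its \emph{class} as $v_y-v_x+K\in\R/K$. This does not depend on the choice of $x\in Y_{j-1}$.

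Let $\mu^1,\dots,\mu^r$ be the nonzero restrictions of $\mu_Y$ to classes, and let $n_l\ge s(\mu^l)$ count the agents in the class of $\mu^l$. If $F\subseteq Y$ contains $y$ and meets $Y_{j-1}$, the class of an atom is determined by its restriction to $F$. For such $F$, therefore,
\begin{equation}\label{eq:class}
\mu_F=0\quad\Longrightarrow\quad\mu^l_F=0\text{ for every }l.
\end{equation}
In particular each $\mu^l$ has total mass zero, so $n_l\ge1$. The agents' classes span $K(Y_j)/K$, which gives
\[
\eta_j=n-\dim_\Q K(Y_j)/K\ \ge\ \sum_{l=1}^r(n_l-1).
\]
Lemma~\ref{lem:small} gives $\sum_ln_l\ge s(\mu_Y)\ge M-1$.

If $j=2$, the $\mu^l$ are slices of $\mu_Y$ anchored at $y$. They have order $\tau-2$, so $n_l\ge M/4$. If $r\le3$ we get $\eta_2\ge(M-1)-3$, and if $r\ge4$ we get $\eta_2\ge4(M/4-1)$. Either way, $\eta_2\ge M-4$.

Let $j\ge3$, and anchor each $\mu^l$ at $y$. If $j\ge|S|$, then $Y=Y_j$, and \eqref{eq:class} shows that $\mu^l$ has order $\tau-1$. If $j<|S|$, apply \eqref{eq:class} to the sets $S-z$ with $z\in S-y$, each of which meets $\{x_1,x_2\}$. This shows that $\mu^l$ has order $|S|-1\ge\tau-1$. In both cases $s(\mu^l)\ge M/2$. Since $M\ge4$, we obtain $\eta_j\ge M-2$, and equality requires one of the following:
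\begin{itemize}
\item[(a)] $r=1$ and $s(\mu_Y)=M-1$;
\item[(b)] $r=2$ and $s(\mu^1)=s(\mu^2)=M/2$.
\end{itemize}

\step{Step 2: The last cheap state.} If $\eta_j\ge M-1$ for all $j\ge3$, then $\rho(X)\ge(M-1)(k-1)-3\ge c$. Otherwise fix the last $j\ge3$ with $\eta_j=M-2$, and keep the notation of Step 1. Each state outside $Y$ contributes at least $M-1$. So it suffices to prove
\begin{equation}\label{eq:goal}
\rho(Y)\ge(M-1)(|Y|-1)-\beta.
\end{equation}

\step{Step 3: Alternative (a).} By Lemma~\ref{lem:small}, $\mu_Y$ is a multiple of a folded cube or a hexagon. Its partition $A_1,\dots,A_\tau$ is a split, because $\mu$ has nonzero image on each set with one state from every $A_i$. Thus $|Y|\le k-\kappa$.

Apply \eqref{eq:sub} to $M-1$ agents whose beliefs restrict to the positive atoms of $\mu_Y$. We may take $e=|Y|$ for a folded cube and $e=|Y|+1$ for a hexagon. This proves \eqref{eq:goal}, unless $\tau=3$, $|Y|=k-\kappa<k$, and \eqref{eq:sub} holds with equality. We rule this out.

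Take $z\notin Y$. No split uses more than $|Y|$ states, so $z$ cannot be added to any $A_i$. Hence for any two of the three sets, some event contains $z$ and meets both. Let $q$ be a negative atom of $\mu$ that restricts to a negative atom of $\mu_Y$. Take a covered set $\{x,x',z\}$ with $x\in A_i$, $x'\in A_{i'}$ and $i\ne i'$. By (F2), $q$ agrees with some agent on this set. Exactly one of our three agents agrees with $q$ on $\{x,x'\}$, and by equality in \eqref{eq:sub} no other agent does. The atoms of a hexagon all agree within each cell. So this agent agrees with $q$ on $A_i\cup A_{i'}\cup\{z\}$.

An even and an odd permutation of three letters agree in exactly one position. Fix $x\in A_1$, and apply the last paragraph to $(A_1,A_2)$ and to $(A_1,A_3)$. We find that $q$ shares its value of $v_z-v_x$ with two of the three agents. The remaining agent is the one that agrees with $q$ on $A_2\cup A_3$, and it changes as $q$ ranges over the three negative atoms of the hexagon. So $v_z-v_x$ is common to the three agents. The same is true of $v_z-v_{x'}$ for $x'\in A_2$. But $v_x-v_{x'}$ takes three different values on these agents, a contradiction.

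\step{Step 4: Alternative (b).} Apply Lemma~\ref{lem:box}(ii), with $d=\tau-1$, to $\mu^1$ and $\mu^2$ anchored at $y$. This gives $(m,a,A)$ and $(m',a',A')$. Put $m_y=m'_y=0$.

We first compare the two. Let $D\subseteq Y-y$ have $d$ elements. It is covered, so $\mu^1_D=-\mu^2_D$. These measures are the images of the anchored $D$-marginals under $\R^D\to V_D$. That map can merge only the two vertices of \eqref{eq:box} whose signs are all equal. If $d=2$, these two have masses of the same sign. It follows that the image of \eqref{eq:box} is nonzero, and that the extreme values of $v_x-v_z$ on its atoms are $m_x-m_z\pm(a_x+a_z)$. If $d=2$, the full set of values is $\{m_x-m_z\pm a_x\pm a_z\}$.

So $\mu^1$ and $\mu^2$ have the same transversals. Hence $A=A'$, with the same cells. For $x,z$ in different cells,
\[
m_x-m_z=m'_x-m'_z,\qquad a_x+a_z=a'_x+a'_z.
\]
Thus $m-m'$ equals a constant $\theta$ on $A$. If $d\ge3$ we get $a=a'$. If $d=2$, the full sets of values give $\{a_x,a_z\}=\{a'_x,a'_z\}$. In either case each nonzero entry of $a'$ is an entry of $a$.

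Next we show $\theta\ne0$. There are $x,z\in Y_{j-1}$ in different cells. This is clear if $Y=Y_j$. If $j<|S|$, then $\mu^1$ has order $|S|-1$, so Lemma~\ref{lem:box}(i) forces $|S|=\tau$. Then $S-y$ is a transversal, and we take $x_1,x_2$. All of the numbers $m_x-m_z\pm a_x\pm a_z$ are log-odds of atoms, so they lie in $K$. Hence $a_x\in K$, and likewise $a'_x\in K$. The two classes are therefore $-m_x+K$ and $-m'_x+K$. They differ, so $\theta\ne0$.

Let $B=\{w\in Y:m_w-m'_w\neq\theta\}$. This set contains $y$ and is disjoint from $A$. Take a transversal $D$ and $w\in B$. Anchored at $w$, the measures $\mu^1_{D+w}$ and $\mu^2_{D+w}$ are nonzero multiples of measures of the form \eqref{eq:box}, with different centers. So $\mu_{D+w}\ne0$, and $D+w$ is not covered. Merge cells of $A$ until exactly $d$ remain. Together with $B$ they form a split, so
\[
|A|+|B|\le k-\kappa\le\beta.
\]

Finally, take $M$ agents whose beliefs restrict to the positive atoms of $\mu_Y$. Their log-odds on $Y$ are rational combinations of
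\[
m_x\ \ (x\in Y-y),\qquad a_x\ \ (x\in A),\qquad m_w-m'_w-\theta\ \ (w\in B),
\]
where the last list includes $-\theta$ because $y\in B$. Now \eqref{eq:sub}, with $n'=M$ and $e=|Y|-1+\beta$, gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) If $\tau=2$, then $n=1$, and a single agent is identified by connectedness. Let $\tau\ge3$, and suppose $\pi_u$ has a competitor $\pi'$ with $n<M$. Apply Lemma~\ref{lem:small} to $\pi_u-\pi'$. It gives $n=M-1$ and a partition of $X$ that is a split. So $\kappa=0$ and $n=n^*$.

(2) In view of Theorem~\ref{thm:non}, it remains to cover $N_n$ by finitely many subspaces of codimension at least $c$. Fix a spanning tree. For each assignment $f$ of agents to its edges, let $q_f(u)$ be the belief that agrees on each edge with the assigned agent. This is a rational linear function of $u$. Every atom of $\pi_u$, or of a competitor, has the form $q_f(u)$.

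Whether given weights on the $q_f(u)$ define a competitor depends only on which of the statements
\[
\text{``$q_f(u)$ and $q_{f'}(u)$ agree on $F$''}\qquad(\varnothing\ne F\subseteq X)
\]
are true. There are finitely many such statements. For $u\in N_n$, let $L(u)\ni u$ be the rational subspace defined by those true at $u$. Only finitely many subspaces arise.

Choose $u'\in L(u)$ outside the countably many proper rational subspaces of $L(u)$. The same statements are true at $u'$ as at $u$, so $u'\in N_n$. The relations of $u'$ are exactly the rational linear forms that vanish on $L(u)$. So the codimension of $L(u)$ is the value of $\rho(X)$ at $u'$. By Lemmas~\ref{lem:two} and~\ref{lem:three}, it is at least $c$.
\end{proof}

When beliefs lie on a grid, the codimension is the rate at which failures disappear as the grid is refined.

\begin{corollary}
Fix $\Sigma$ and $n\ge n^*$. Draw the log-weights $u^i_x$ independently and uniformly from $\{1/R,2/R,\dots,1\}$. As $R\to\infty$, the probability that $\pi_u$ is not identified is $\Theta(R^{-c})$.
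\end{corollary}

\begin{proof}
Pull the subspaces back to $\R^{nk}$ and rescale the grid to $\{1,\dots,R\}^{nk}$. A subspace of dimension $e$ contains at most $R^e$ grid points, because some $e$ coordinates determine the rest. This gives the upper bound. The subspace of Theorem~\ref{thm:non} is rational and contains $\lceil R/2\rceil\one$, so it contains at least a constant times $R^{nk-c}$ grid points. Only $O(R^{nk-c-1})$ of them lie in its finitely many exceptional subspaces.
\end{proof}

\section{(Non-)Identification on $\Delta(\Delta_{++}(X))$}

We now drop equal weights, and then finiteness. CMM show that under a nonseparable design, the identified and the non-identified distributions are both dense among finitely supported ones. The space $\Delta(\Delta_{++}(X))$ of all Borel distributions is completely metrizable in the weak topology, and there Baire category tells the two sets apart.

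\begin{theorem}\leavevmode
\begin{enumerate}
\item Whether a finitely supported distribution is identified depends only on its support. Hence Theorem~\ref{thm:main} holds for $n$ types with any fixed positive weights.
\item If $(X,\sim)$ is nonseparable, the identified distributions form a dense $G_\delta$ subset of $\Delta(\Delta_{++}(X))$. If it is separable, they are nowhere dense.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\pi$ and $\tilde\pi$ have the same finite support, and let $\pi'$ be a competitor of $\pi$. For small $\varepsilon>0$, $\tilde\pi+\varepsilon(\pi'-\pi)$ is a competitor of $\tilde\pi$.

(2) Fix a metric for the weak topology. Let $C_\varepsilon$ be the set of distributions having a competitor at distance at least $\varepsilon$. Suppose $\pi_j\in C_\varepsilon$ converge to $\pi$, and let $\pi'_j$ be such competitors. The laws under $\pi'_j$ of the log-odds along each edge of a spanning tree converge. These log-odds are coordinates on $V$, so $(\pi'_j)$ is tight. By Prokhorov's theorem it has a limit point, which is equivalent to $\pi$ and at distance at least $\varepsilon$ from it. Thus $C_\varepsilon$ is closed.

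The identified set is the complement of $\bigcup_jC_{1/j}$, so it is a $G_\delta$. The $n$-agent distributions, over all $n\ge2$, are dense. If the graph is nonseparable then $c\ge1$, so the identified set is dense by Theorem~\ref{thm:main}.

If the graph is separable, then $X=X_1\cup X_2$ for proper subsets that share exactly one state, with each event inside one of them. So $V=V_{X_1}\times V_{X_2}$, and every distribution is equivalent to the product of its two marginals. Identified distributions are therefore products. The products form a closed set. This set excludes the $n$-agent distributions, $n\ge2$, whose agents differ pairwise on both $X_1$ and $X_2$, and those are dense.
\end{proof}

\section{Conclusion}

The results separate two ways of improving a survey. While some pair of states is never elicited together, only the vertex connectivity of the graph matters, and each unit of it adds one to the codimension. Once every pair is covered, the graph carries no further information. The size of the smallest uncovered set then takes over, and each increase in it roughly doubles the number of types that are always identified. As CMM observe, priors can be read as the weights of \citet{luce} and events as menus. Our formulas thus also apply to anonymous distributions of choice probabilities.

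In log-odds, the problem is one of recovering a finite set from its projections, a subject that goes back at least to \citet{renyi}. His theorem that $n+1$ directions determine $n$ points in the plane gives the first part of Theorem~\ref{thm:main} for three states and all pairs. The alternating cubes and hexagons of Section 3 are standard switching components in that literature; see \citet{mps} and \citet{lester}. Those papers ask how many well-chosen one-dimensional projections determine every $n$-point set. \citet{holler} and \citet{tanguy} prove almost-sure recovery, for random points and for random projections respectively. Describing failures by finitely many linear systems, as we do at the end of the proof of Theorem~\ref{thm:main}, is also a familiar device \citep{mps,balan}. Our projections are dictated by $\Sigma$ and need not be in general position. What we add is the exact threshold and the exact codimension for all such families.

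The closest precedent for the threshold is \citet{kahle}. He shows that a nonzero table with vanishing marginals on a simplicial complex has at least $2^{g-1}$ positive entries, where $g$ is the size of the smallest non-face. Related bounds for null designs and trades are due to \citet{frankl} and \citet{hwang}. Applied after anchoring, Kahle's bound gives $2^{\tau-2}$ in our setting. Lemma~\ref{lem:small} closes the remaining factor of two and identifies the designs that save one agent.

Two questions remain open. We have assumed that posteriors are reported exactly, and we do not know how the conclusions change with reporting error. We have also not studied the cost of computing $\kappa$ when $\tau\ge3$.

\end{document}
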